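# CONCAVE EXTENDED LINEAR MODELING: SHARP RATES AND ARBITRARY SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a concave extended linear model, an unknown function is estimated by maximizing a concave log-likelihood over a finite-dimensional linear space. The general rate theorem of Huang (2001) restricts both the dimension of this space and its approximation error. We determine the exact worst-case rate beyond these restrictions, in every $L_q$ norm with $1\le q\le2$. In $L_1$ the classical rate persists. In $L_2$ two further terms appear, and neither can be removed in general. We then show that both disappear when a certain Lebesgue constant grows slowly. Consequently, for a positive Hölder continuous design density, spline and trigonometric estimates in functional ANOVA models of order $d$ attain the optimal $L_2$ rate for every smoothness $p>0$, where $p>d/2$ was required before. The model may be misspecified. The conditions are verified for counting process regression, generalized regression and conditional density estimation.

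*Key words and phrases:* Conditional density estimation, counting process, functional ANOVA model, Lebesgue constant, method of sieves, misspecification, rates of convergence, splines, trigonometric polynomials.

## 1. Introduction

Many problems of function estimation have a log-likelihood that is concave in the unknown function. Generalized regression, hazard regression and conditional density estimation are examples, and extended linear modeling treats them together. This paper studies the maximum likelihood estimate in such models when the function is too rough, or the estimation space too large, for the existing theory to apply.

Let $W_1,\dots,W_n$ be independent copies of $W$, whose distribution is related to a function $\eta$ on $\mathcal U$. A candidate $h$ has log-likelihood $l(h,w)$, which may be a conditional or pseudo-log-likelihood. Put $\ell(h)=n^{-1}\sum_il(h,W_i)$ and $\Lambda(h)=El(h,W)$. Structural assumptions are expressed by a linear model space $\mathbb H$, and fitting takes place in a finite-dimensional space $\mathbb G\subset\mathbb H$ of bounded functions. Write
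$$\eta^*=\arg\max_{\mathbb H}\Lambda,\qquad\bar\eta=\arg\max_{\mathbb G}\Lambda,\qquad\hat\eta=\arg\max_{\mathbb G}\ell .$$
The target $\eta^*$ equals $\eta$ if the model is correct. Given an $L_2$ norm $\|\cdot\|$, set
$$N_n=\dim\mathbb G,\qquad A_n=\sup_{0\ne g\in\mathbb G}\frac{\|g\|_\infty}{\|g\|},\qquad\rho_n=\inf_{g\in\mathbb G}\|g-\eta^*\|_\infty .$$

Building on Stone (1994), Huang (2001, Theorem 2.1) proved that
$$\|\hat\eta-\eta^*\|^2=O_P(N_n/n+\rho_n^2),\tag{1.1}$$
provided that
$$A_n\rho_n\to0\quad\text{and}\quad A_n^2N_n/n\to0.\tag{1.2}$$
For splines, $p$-smooth components and interactions of order $d$, (1.2) amounts to $p>d/2$ and $N_n^2/n\to0$. Even Lipschitz two-factor interactions are excluded.

What is the rate when (1.2) fails? Do the spaces used in practice need (1.2) at all? Theorems 2.1 and 2.2 answer the first question with matching upper and lower bounds in terms of $N_n$, $A_n$ and $\rho_n$. Theorem 2.3 and Corollary 2.1 answer the second: under mild regularity, (1.1) holds for spline and trigonometric spaces whenever $p>0$ and $N_n\le n^{1-c}$ for some $c>0$.

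For least squares, it is known that (1.2) can be relaxed; see Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015), and Chen and Christensen (2015). For nonquadratic likelihoods, restrictions like (1.2) appear in Barron and Sheu (1991) and remain in the lightly penalized cases of Huang and Su (2021). The closest recent work is Cattaneo, Feng and Shigida (2025), on local bases. Up to logarithms, they need $N_n/n\to0$ when the fit separates over cells, and $N_n^2/n\to0$ for connected bases such as splines. Portnoy (1984) and Chardon, Lerasle and Mourtada (2024) reach nearly linear dimension in regression, under design assumptions of a different kind. Chardon, Pathak and Zhivotovskiy (2026) allow arbitrary logistic designs, but study the likelihood ratio and not the estimation error. Bounded sieves, as in Birgé and Massart (1998), lead to a different estimate. Here $\hat\eta$ is neither constrained nor penalized.

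Section 2 states the general results. Sections 3 and 4 apply them to the two contexts studied by Huang (2001). The Appendices contain the proofs and credit the devices borrowed in them.

**Notation.** For a measure $m$, write $mf=\int f\,dm$ and $\|f\|_m^2=mf^2$. We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The constants $C$ and $c$ may change from line to line. "With high probability" means with probability tending to one. Huber's function is $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. It is convex and 2-Lipschitz, with $\psi(x)\le x^2$ and $\psi(x+y)\le2\psi(x)+2\psi(y)$.

## 2. Description of Main Results

### 2.1. Rates of convergence

Each observation $w$ determines a measure $\nu_w$ on $\mathcal U$, of mass at most one, that describes where it contributes curvature to the log-likelihood. In regression, $\nu_w$ is the unit mass at the covariate. Put $\mu=E\nu_W$, let $\|\cdot\|_q$ be the $L_q(\mu)$ norm, and take $\|\cdot\|=\|\cdot\|_2$.

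Conditions A.1–A.3 of Appendix A are in force throughout this section. They require that $\eta^*$ be bounded, that $\nu_w$ govern the curvature of $l(\cdot,w)$, and that the score have $r$ moments, where $2\le r\le\infty$. The value $r=\infty$ stands for exponential moments. It applies to logistic and Poisson regression and to the counting process and density models below. The growth condition is
$$\frac{A_n^2N_n^{1/(r-1)}}{n}\to0\quad\text{if }r<\infty,\qquad\frac{A_n^2\log(2N_n)}{n}\to0\quad\text{if }r=\infty.\tag{2.1}$$
Nothing is assumed about $\rho_n$. Set
$$R_{n,q}=\Big(\frac{N_n}n\Big)^{1/2}+\rho_n+A_n^{2-2/q}\rho_n^2+A_n^{2-2/q}\,\frac{A_n^2N_n}{n^2}.$$

**Theorem 2.1.** *Suppose* (2.1) *holds. Then $\bar\eta$ exists uniquely, $\hat\eta$ exists uniquely with high probability, and*
$$\mu\psi(\hat\eta-\eta^*)=O_P(N_n/n+\rho_n^2),\tag{2.2}$$
$$\|\hat\eta-\eta^*\|_q=O_P(R_{n,q}),\qquad1\le q\le2.\tag{2.3}$$
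*Also $\|\bar\eta-\eta^*\|^2=O(\rho_n^2+A_n^2\rho_n^4)$. If $A_n\rho_n=O(1)$, then $\|\hat\eta-\bar\eta\|^2=O_P(N_n/n+A_n^6N_n^2/n^4)$.*

Thus the classical rate always holds in $L_1$, while
$$\|\hat\eta-\eta^*\|^2=O_P\Big(\frac{N_n}n+\rho_n^2+A_n^2\rho_n^4+\frac{A_n^6N_n^2}{n^4}\Big).$$
Under (1.2), the case $r=2$ gives all the conclusions of Huang's theorem. The next result shows that each of the four terms is needed.

**Theorem 2.2.** *Consider logistic regression with $X$ uniform on $[0,1]$ and $\eta=\eta^*\equiv\log3$. Fix $q\in[1,2]$. Let integers $N_n\to\infty$ and numbers $A_n\ge2N_n^{1/2}$ and $\rho_n\in[0,1]$ be given, with $A_n^2\log N_n/n\to0$. There are estimation spaces whose three constants are at most $N_n$, $A_n$ and $\rho_n$, and a constant $c>0$, such that $\|\hat\eta-\eta\|_q\ge cR_{n,q}$ with high probability.*

For example, let $A_n^2\asymp N_n$ and $\rho_n=0$. These constants guarantee a squared $L_2$ error of order $N_n/n$ exactly when $N_n=O(n^{3/4})$. They guarantee $L_2$ consistency exactly when $N_n=o(n^{4/5})$.

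**Remark 2.1.** The power of $N_n$ in (2.1) cannot be lowered for any finite $r$, and the logarithm cannot be dropped for $r=\infty$; see Appendix E. In particular, more than two moments are needed to gain a power of $n$ over the second requirement in (1.2).

### 2.2. Stable estimation spaces

By Theorem 2.2, further progress requires more information about $\mathbb G$. Let
$$Q(f,g)=-\frac{\partial^2}{\partial\alpha\,\partial\beta}\Lambda(\eta^*+\alpha f+\beta g)\Big|_{\alpha=\beta=0}$$
be the information form, and set
$$B_n=\sup\{\|g\|_\infty:\ g\in\mathbb G,\ |Q(g,\phi)|\le\|\phi\|_1\text{ for all }\phi\in\mathbb G\}.$$
This nonrandom quantity plays the role of the Lebesgue constant of the $Q$-orthogonal projection onto $\mathbb G$.

**Theorem 2.3.** *Let $r=\infty$ and $A_n\to\infty$. Suppose $B_n=O(A_n^\epsilon)$ for every $\epsilon>0$, and that for some $c>0$,*
$$A_n^c\rho_n=O(1),\qquad A_n^{2+c}/n=O(1).$$
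*Then* (1.1) *holds. Moreover, $\|\hat\eta-\eta^*\|_\infty=O_P\{A_n^\epsilon(A_nn^{-1/2}+\rho_n)\}$ for every $\epsilon>0$.*

### 2.3. Saturated and structural models

Let $\mathcal U=[0,1]^L$, and let $\mu$ have a density bounded away from zero and infinity. Let $\mathcal S$ be a collection of subsets of $\{1,\dots,L\}$, closed under taking subsets, whose largest member has $d\ge1$ elements. In the functional ANOVA model, $\mathbb H$ consists of the sums $\sum_{s\in\mathcal S}h_s(u_s)$. The additive model has $d=1$, and the saturated model has $d=L$. Suppose $\eta^*$ is such a sum with $p$-smooth components, in the Hölder sense.

Take $\mathbb G=\sum_{s\in\mathcal S}\bigotimes_{l\in s}\mathbb G_l$, where the spaces $\mathbb G_l$ are of one of two kinds.

**Splines.** These have a fixed degree at least $p-1$, and $J_n$ knots with bounded mesh ratio.

**Trigonometric polynomials.** These have degree $J_n$. Smoothness and distance are then understood periodically.

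In density problems, $\mathbb H$ and $\mathbb G$ are also centered as in Section 4. Condition D.1 of Appendix D asks that the weight function in $Q$ be Hölder continuous with some positive exponent. In Sections 3 and 4 this holds whenever the design density is Hölder continuous.

**Corollary 2.1.** *Suppose $r=\infty$ and Condition* D.1 *holds. Let $p>0$, $J_n\to\infty$, and $J_n^{d+c}=O(n)$ for some $c>0$. Then*
$$\|\hat\eta-\eta^*\|^2=O_P(J_n^d/n+J_n^{-2p}).$$
*The choice $J_n\asymp n^{1/(2p+d)}$ gives the rate $n^{-2p/(2p+d)}$.*

This is the optimal rate for a $p$-smooth function of $d$ variables (Stone (1982)). The ANOVA components relative to Lebesgue measure inherit it, since they are orthogonal projections.

**Remark 2.2.** Without Condition D.1, Theorem 2.1 still applies. For the same choice of $J_n$, it gives $\|\hat\eta-\eta^*\|_q=O_P(n^{-p/(2p+d)})$ whenever $p\ge d(1-1/q)$. This covers every $p>0$ in $L_1$, and $p\ge d/2$ in $L_2$.

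## 3. Counting Process Regression

Let $N(t)$, $0\le t\le1$, be a counting process with intensity $Y(t)\exp\eta(t,X(t))$. The at-risk indicator $Y$ and the covariate process $X$ are predictable, and the covariates may be internal. Here
$$l(h,W)=\int h(t,X(t))\,N(dt)-\nu_We^h,\qquad\nu_Wg=\int Y(t)g(t,X(t))\,dt .$$

**Theorem 3.1.** *If $\eta$ is bounded, then Conditions* A.2 *and* A.3 *hold with $r=\infty$. Hence Theorems* 2.1 *and* 2.3 *apply under Condition* A.1. *In the setting of Section* 2.3, *Condition* D.1 *holds if the density of $\mu$ is Hölder continuous.*

For Theorem 2.1, these assumptions on the distribution are no stronger than those of Huang (2001, Theorem 3.1).

**Remark 3.1.** The same conclusions hold in generalized regression with $l(h,W)=Yh(X)-b(h(X))$, where $b\in C^3(\mathbb R)$ and $0<b''(z)\le Ce^{C|z|}$. Here $\mu$ is the distribution of $X$. One may take any $r\ge2$ for which $E(|Y|^r\mid X)$ is bounded, and $r=\infty$ if $E(e^{c|Y|}\mid X)$ is bounded.

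## 4. Conditional Density Estimation

Let $W=(X,Y)$, and let $\pi$ be the uniform distribution on the range of $Y$. Set
$$l(h,W)=h(X,Y)-c(X;h),\qquad c(x;h)=\log\int e^{h(x,y)}\pi(dy).$$
For identifiability, the members of $\mathbb H$ satisfy $\int h(x,y)\pi(dy)=0$ for every $x$. Take $\nu_Wg=\int g(X,y)\pi(dy)$. The fitted and target log-densities are $\hat\varphi=\hat\eta-c(\cdot;\hat\eta)$ and $\varphi^*=\eta^*-c(\cdot;\eta^*)$. A constant $X$ gives density estimation, and a finite range for $Y$ gives polychotomous regression.

**Theorem 4.1.** *Suppose Condition* A.1 *holds and the conditional density of $Y$ relative to $\pi$ is bounded. Then Conditions* A.2 *and* A.3 *hold with $r=\infty$. In the setting of Section* 2.3, *Condition* D.1 *holds if $X$ is constant or has a Hölder continuous density. Furthermore,*
$$\|\hat\varphi-\varphi^*\|^2=O_P(N_n/n+\rho_n^2)$$
*under the hypotheses of Theorem* 2.3. *The same bound holds for arbitrary spaces under* (2.1), *if $A_n\rho_n$ and $A_n^4N_n/n^2$ are bounded.*

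## 5. Conclusion

The restrictions (1.2) are not needed for the existence of the estimate or for its $L_1$ rate. In $L_2$, the exact cost of dropping them is given by $R_{n,2}$, and spline and trigonometric spaces avoid that cost under Condition D.1.

Our conditions on the likelihood are more specific than the abstract ones of Huang (2001). We have not treated partial likelihood or spectral density estimation. The lower bound concerns the maximum likelihood estimate on unfavorable spaces, and is not a minimax bound over all estimates.

## Appendix A. General results on rates of convergence

We drop the subscript $n$ from $N$, $A$, $\rho$ and $B$, and put $\delta=A^2/n$. For every $r$, (2.1) implies $\delta\log(2N)\to0$.

Two cases are allowed. In the *plain* case, set $g^\circ=g$. In the *normalized* case, each $\nu_w$ is a probability measure with $\nu_wg=0$ for $g\in\mathbb G$, and we set $g^\circ=g-\nu_wg$ for any bounded $g$.

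For bounded $h$ and $g$, we assume that $l(h,W)$ is integrable, and that $\dot l(h,w)[g]=(d/d\alpha)l(h+\alpha g,w)|_{\alpha=0}$ exists and is linear in $g$. Write $[f,g]_w=\nu_w|fg|+\nu_w|f|\,\nu_w|g|$.

**Condition A.1.** A bounded function $\eta^*\in\mathbb H$ maximizes $\Lambda$ over $\mathbb H$.

**Condition A.2.** For each $K$ there is an $M\ge1$ such that the following hold for all $w$, all bounded $f$ and $g$, and all $h$ with $\|h\|_\infty\le K$.

(i) $M^{-1}\nu_w\psi(g^\circ)\le l(h,w)+\dot l(h,w)[g]-l(h+g,w)\le M\nu_w(g^2e^{M|g|})$.

(ii) There is a symmetric bilinear form $H_w$, depending on $h$, with $|H_w(f,g)|\le M[f,g]_w$ and
$$|\dot l(h+f,w)[g]-\dot l(h,w)[g]+H_w(f,g)|\le M[f^2,g]_w\quad\text{if }\|f\|_\infty\le1 .$$

**Condition A.3.** For each $K$ there are a constant $M$ and measures $\sigma_w$ such that, for bounded $g$ and $\|h\|_\infty\le K$, we have $|\dot l(h,w)[g]|\le\sigma_w|g|$ and
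$$E(\sigma_W|g|)^j\le(Mj)^j\|g\|^2\|g\|_\infty^{j-2}\quad\text{for all finite }j\in[2,r].$$

By Condition A.2(i), $l$ is concave and $\Lambda(h+\alpha g)=\Lambda(h)+\alpha E\dot l(h,W)[g]+O(\alpha^2)$. Hence $E\dot l(h,W)$ vanishes on $\mathbb G$ when $h$ is $\eta^*$ or $\bar\eta$.

For $g\in\mathbb G$ and small $\alpha$, part (i) also gives $\dot l(h,w)[\alpha g]-\dot l(h+\alpha g,w)[\alpha g]\ge\alpha^2M^{-1}\nu_wg^2$. Part (ii) then yields $H_w(g,g)\ge M^{-1}\nu_wg^2$. Therefore $Q=EH_W$ satisfies
$$Q(g,g)\ge M^{-1}\|g\|^2\quad(g\in\mathbb G),\qquad|Q(f,g)|\le2M\|f\|\|g\|.\tag{A.1}$$
At $h=\eta^*$ this is the form of Section 2.2.

We use three standard inequalities.

**(T1)** (Rosenthal's inequality; Pinelis (1994).) For independent centered $V_i$ and $j\ge2$, with $C$ absolute,
$$E\Big|\sum V_i\Big|^j\le C^j\Big\{\Big(j\sum EV_i^2\Big)^{j/2}+j^j\sum E|V_i|^j\Big\}.$$

**(T2)** (Tropp (2012, Theorem 1.1).) Suppose independent positive semidefinite $N\times N$ matrices have norm at most $R$ and expected sum $I$. For $0<x\le1$, their sum is within $x$ of $I$ in operator norm, except with probability at most $2Ne^{-x^2/(3R)}$.

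**(T3)** (Symmetrization and contraction; Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12).) Let $F$ be 2-Lipschitz with $F(0)=0$, let the $U_i$ be i.i.d., and let the $\varepsilon_i$ be independent random signs. For a class of functions $g$,
$$E\sup_g\Big|\sum\{F(g(U_i))-EF(g(U_i))\}\Big|\le8E\sup_g\Big|\sum\varepsilon_ig(U_i)\Big| .$$

Let $K_u$ be the reproducing kernel of $\mathbb G$ in $L_2(\mu)$, and put $\kappa(u)=K_u(u)/A^2$. Then
$$0\le\kappa\le1,\quad\mu\kappa=N/A^2,\quad\|K_u\|^2=A^2\kappa(u),\quad\|K_u\|_\infty\le A^2,$$
and $|g|\le A\kappa^{1/2}\|g\|$ for $g\in\mathbb G$. In particular, $N\le A^2$.

Call a measure $m$ *regular* if $\frac12\|g\|^2\le\|g\|_m^2\le2\|g\|^2$ on $\mathbb G$. Write $\nu_i=\nu_{W_i}$ and $\mu_n=n^{-1}\sum\nu_i$. By (T2) with $R=3\delta$, the average of any prescribed set of at least $n/3$ of the $\nu_i$ is regular with high probability.

**Lemma A.1.** *Let $m$ be regular, $g\in\mathbb G$ and $m\psi(g)\le\theta$. Put $g^>=g1(|g|>1)$. Then*
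$$\|g-g^>\|_m^2\le\theta,\quad m|g^>|\le\theta,\quad\|g^>\|_m\le2A\theta,\quad\|g^>\|_\infty\le4A^2\theta .$$
*Consequently, for any function $v$ and any $\epsilon>0$,*
$$m|vg|\le\|v\|_m\theta^{1/2}+\{\epsilon+2A\|v1(|v|>\epsilon)\|_m\}\theta.\tag{A.2}$$
*If $m=\mu$, then $\|g\|_q\le\theta^{1/2}+2A^{2-2/q}\theta$ for $1\le q\le2$.*

**Proof.** The first two bounds follow from the definition of $\psi$. If $g^>\ne0$, then $\|g\|_\infty>1$, so $\|g\|_m^2\le\theta\|g\|_\infty\le2A\theta\|g\|_m$. This gives the next two. The consequences follow by treating $g-g^>$ and $g^>$ separately. ∎

### Approximation Error

Apply the lower bound in Condition A.2(i) to $f+g$ and the upper bound to $f$. For $g\in\mathbb G$ we have $\nu_w\psi(f^\circ+g)\ge\frac12\nu_w\psi(g)-\nu_wf^2$, and hence
$$l(h+f+g,w)-l(h+f,w)\le\dot l(h,w)[g]-\frac{\nu_w\psi(g)}{2M}+2M\nu_w(f^2e^{M|f|}).\tag{A.3}$$
Choose $g^*\in\mathbb G$ with $\|g^*-\eta^*\|_\infty=\rho$. Note that $\rho\le\|\eta^*\|_\infty$.

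**Theorem A.1.** *The function $\bar\eta$ exists uniquely, $\|\bar\eta-\eta^*\|\lesssim\rho+A\rho^2$, and $\|\bar\eta\|_\infty\lesssim1+A^2\rho^2$.*

**Proof.** Take expectations in (A.3) with $h=\eta^*$ and $f=g^*-\eta^*$. This gives
$$\Lambda(g^*+g)-\Lambda(g^*)\le C\rho^2-\mu\psi(g)/(2M).$$
So the strictly concave function $\Lambda$ tends to $-\infty$ at infinity in $\mathbb G$, and its maximizer satisfies $\mu\psi(\bar\eta-g^*)\lesssim\rho^2$. Apply Lemma A.1. ∎

### Estimation Error

Assume (2.1). Let $k$ be the least even integer with $k\ge\log(N/\delta)$. Then $k\to\infty$, $k\delta\to0$ and $e^{-k}\le\delta/N$. If $r<\infty$, then also $k\lesssim\log(1/\delta)$.

**Lemma A.2.** *Let $b_n\to0$ and $\kappa\in[0,1]$. Let $Z$ be a sum of independent centered variables $V_i$ with $|V_i|\le b_n$ and $\sum E|V_i|^j\le\kappa(C_0j)^j\delta^{j-1}$ for finite $j\in[2,r]$. Fix $\epsilon,C_1>0$. For large $n$, uniformly in $\kappa$ and $Z$,*
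$$EZ^2\lesssim\kappa\delta,\quad EZ^4\lesssim\kappa\delta^{\min(r,3)-1},\quad EZ^k\le1,\quad E\{e^{C_1|Z|}1(|Z|>\epsilon)\}\le\kappa\delta/N .$$

**Proof.** The first bound is immediate. The second follows from $EZ^4\le3(EZ^2)^2+\sum EV_i^4$ and $|V_i|\le1$.

We next find $\lambda$ with $\lambda/k\to\infty$ and $\log Ee^{\pm\lambda Z}\le C\kappa k$. The logarithm is at most $\sum_{j\ge2}\lambda^j\sum_iE|V_i|^j/j!$. If $r=\infty$, take $\lambda=(k/\delta)^{1/2}$. Then $\lambda\delta\to0$, and the series is $O(\kappa\lambda^2\delta)$. If $r<\infty$, the series is $O(\kappa\delta\lambda^2e^{\lambda b_n})$, and we take $\lambda=\min\{\delta^{-1/4},\log(1/\delta)/(2b_n)\}$.

By convexity in $\kappa$, it follows that $E(\cosh\lambda Z-1)\le\kappa e^{Ck}$. For large $n$,
$$z^k\le(k/\lambda)^k(\cosh\lambda z-1),\qquad e^{C_1|z|}1(|z|>\epsilon)\le4e^{-(\lambda-C_1)\epsilon}(\cosh\lambda z-1).$$
These give the last two bounds. ∎

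The next proof starts from the contraction argument used for $L_1$ sampling by Talagrand (1990) and Cohen and Peng (2015). Kosov and Tikhonov (2024) give two-sided discretization of Orlicz norms at the price of additional logarithms. Sample splitting lets us avoid these in the one direction we need.

**Lemma A.3.** *Let $\theta=\theta_n>0$ be nonrandom. With high probability, for all $g\in\mathbb G$,*

(i) *$\mu_n\psi(g)\le\theta$ implies $\mu\psi(g)\le74\theta$;*

(ii) *$\mu_n|g|\le2\|g\|_1$.*

**Proof.** Let $m$ be a nonrandom regular measure, and let $P_m$ be the $L_2(m)$ projection onto $\mathbb G$. Put
$$\mathcal F(m,\theta)=\{P_my:\ m|y|\le\theta,\ \|y\|_m\le2A\theta\}.$$
Let $\tilde\mu$ be the average of $n'\ge n/3$ of the $\nu_i$. We claim that for $F$ as in (T3), uniformly in $m$ and $\theta$,
$$E\sup_{g\in\mathcal F(m,\theta)}|(\tilde\mu-\mu)F(g)|=o(\theta).\tag{A.4}$$

Draw $U_i$ from $\nu_i$, placing any missing mass at an extra point where all functions vanish. By Jensen's inequality and (T3), the left side of (A.4) is at most $8E\sup_y|m(Zy)|$. Here $Z(u)=\sum\varepsilon_iK^m_u(U_i)/n'$, and $K^m$ is the reproducing kernel for $m$.

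Regularity gives $\|K_u^m\|^2\le4A^2\kappa(u)$, $\|K_u^m\|_\infty\le2A^2$ and $m\kappa\le2N/A^2$. Thus Lemma A.2 applies to $Z(u)$, and $E\|Z1(|Z|>\epsilon)\|_m^2\le2/n$. It follows that $E\sup_y|m(Zy)|\le\theta\{\epsilon+2(2\delta)^{1/2}\}$ for each fixed $\epsilon$ and large $n$. This proves (A.4).

For (ii), take $m=\mu$, $\theta=1$ and $F(x)=|x|$, and note that $\|g\|\le A\|g\|_1$ on $\mathbb G$.

For (i), let $m$ and $\tilde\mu$ be the averages of the $\nu_i$ over the two halves of the sample. Both are at most $3\mu_n$, and both are regular with high probability. Conditioning on the first half in (A.4), we may also assume $|(\tilde\mu-\mu)\psi(\cdot)|\le\theta$ on $\mathcal F(m,3\theta)$.

Suppose $\mu_n\psi(g)\le\theta$. Write $g=g_1+g_2$, where $g_1=P_m(g-g^>)$ and $g_2=P_mg^>$. By Lemma A.1, $\|g_1\|_m^2\le3\theta$ and $g_2\in\mathcal F(m,3\theta)$. Hence $\|g_1\|^2\le6\theta$, and
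$$\tilde\mu\psi(g_2)\le2\tilde\mu\psi(g)+2\|g_1\|_{\tilde\mu}^2\le30\theta .$$
Therefore $\mu\psi(g)\le2\|g_1\|^2+2\mu\psi(g_2)\le12\theta+62\theta$. ∎

Like Huang (2001), we locate $\hat\eta$ by showing that $\ell$ is smaller on the boundary of a convex set than at its center. We center the set at a linear approximation to the estimate, in the spirit of Hjort and Pollard (1993). The set is defined through $\psi$, so its members need not be uniformly bounded.

**Theorem A.2.** *Let $h_0$ and $g_0\in\mathbb G$ be nonrandom functions, bounded uniformly in $n$, such that $E\dot l(h_0,W)$ vanishes on $\mathbb G$. Put*
$$\gamma=\|g_0-h_0\|^2+1/n+\delta^{\min(r,3)-2}N/n .$$
*With high probability $\hat\eta$ exists uniquely. It has the form $g_0+\xi+\hat g$, where $\xi,\hat g\in\mathbb G$,*
$$E\mu(\xi^2e^{2|\xi|})\lesssim N/n,\qquad\mu\psi(\hat g)=O_P(\gamma).$$

**Proof.** Take $M$ for $K=1+\sup_n\|h_0\|_\infty$. Evaluate $H_i=H_{W_i}$, $\hat Q=n^{-1}\sum H_i$ and $Q$ at $h_0$.

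*Step 1: the linear term.* Put $S_i=\dot l(h_0,W_i)$ and $a_i=\delta\,\sigma_{W_i}(\kappa^{1/2})$. By Condition A.3,
$$|S_i(g)|\le(n/A)a_i\|g\|\quad(g\in\mathbb G),\qquad nEa_i^j\le(Mj)^jN\delta^{j-1}.$$
Use Markov's inequality with $j=r$, or with $j=k$ if $r=\infty$. It gives $nP(a_1>\epsilon)\to0$ for each $\epsilon>0$. We can therefore choose $c_n\to0$ with $nP(a_1>c_n)\to0$.

Let $S_i'=S_i1(a_i\le c_n)$ and $\beta=ES_1'$. Since $ES_1=0$ on $\mathbb G$, the Cauchy–Schwarz inequality gives $|\beta(g)|\lesssim n^{-1/2}\|g\|$. Define $\xi_i\in\mathbb G$ by $Q(\xi_i,\cdot)=(S_i'-\beta)/n$ on $\mathbb G$, and put $\xi=\sum\xi_i$. The $\xi_i$ are independent and centered. With high probability,
$$\dot\ell(h_0)[g]=Q(\xi,g)+\beta(g),\qquad g\in\mathbb G.\tag{A.5}$$

By (A.1), $\|\xi_i\|_\infty\lesssim\min(a_i,c_n)+An^{-3/2}$. Thus $\|\xi_i\|_\infty\le b_n$ for some nonrandom $b_n\to0$, and $E\|\xi_i\|_\infty^2\lesssim\delta N/n$.

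Let $R_u\in\mathbb G$ satisfy $Q(R_u,g)=g(u)$ on $\mathbb G$. By (A.1), $\|R_u\|^2\lesssim A^2\kappa(u)$ and $\|R_u\|_\infty\lesssim A^2$. Since $\xi_i(u)=(S_i'-\beta)(R_u)/n$, Condition A.3 shows that Lemma A.2 applies to every partial sum of the $\xi_i(u)$, with $\kappa=\kappa(u)$. Integration over $u$ gives the stated bound on $\xi$.

The function $\xi-\xi_i$ is independent of $\nu_i$, and $\|\xi_i\|_\infty\le b_n$. Applying Lemma A.2 to $\xi-\xi_i$, with $\epsilon/2$ in place of $\epsilon$, we obtain
$$\mu_n\xi^4=O_P(\gamma),\qquad\mu_n\{e^{C|\xi|}1(|\xi|>\epsilon)\}=O_P(1/n)\tag{A.6}$$
for all fixed $C$ and $\epsilon$.

*Step 2: fluctuation of the Hessian.* Define $T(u)=n^{-1}\sum_{i\ne i'}(Q-H_i)(\xi_{i'},K_u)$. For $g\in\mathbb G$,
$$(Q-\hat Q)(\xi,g)=\mu(Tg)+n^{-1}Q(\xi,g)-n^{-1}\sum H_i(\xi_i,g).\tag{A.7}$$
We show that
$$\|T\|^2=O_P(\gamma),\qquad\|T1(|T|>\epsilon)\|^2=O_P(1/n).\tag{A.8}$$

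We decouple as in Bourgain and Tzafriri (1987). The function $T$ is four times the average, over all $I\subset\{1,\dots,n\}$, of
$$T_I(u)=n^{-1}\sum_{i\in I}(Q-H_i)(\xi^I,K_u),\qquad\xi^I=\sum_{i\notin I}\xi_i .$$
For $j\in\{2,k\}$, let $m_j=\sup_{I,v}(E|\xi^I(v)|^j)^{1/j}$. By Step 1, $m_2^2\lesssim\delta$ and $m_k\le1$. For fixed $w$, Minkowski's inequality gives
$$(E|H_w(\xi^I,K_u)|^j)^{1/j}\le2Mm_j\,\nu_w|K_u| .$$
Also $E(\nu_W|K_u|)^j\le\mu|K_u|^j\le\kappa(u)A^{2j-2}$.

Apply (T1) conditionally on $\xi^I$ and then take expectations, using Minkowski's inequality again for the variance term. Since $j\delta\le1$,
$$E|T(u)|^j\le(Cm_j)^j\{(j\kappa(u)\delta)^{j/2}+j^j\kappa(u)\delta^{j-1}\}\le\kappa(u)\,m_j^j\,(C'j\delta)^{j/2}.$$
With $j=2$, this gives $E\|T\|^2\lesssim\delta N/n$. With $j=k$, it gives $E\{T(u)^21(|T(u)|>\epsilon)\}\le\kappa(u)e^{-k}$ for large $n$. Thus (A.8) holds.

*Step 3: localization.* Fix $\epsilon>0$ with $(3M+74)\epsilon\le1/(4M)$. Put $\xi'=\xi1(|\xi|\le\epsilon)$ and $\xi''=\xi-\xi'$. Use (A.3) with $h=h_0+\xi'$ and $f=g_0-h_0+\xi''$. By (A.6), uniformly in $g\in\mathbb G$,
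$$\ell(g_0+\xi+g)-\ell(g_0+\xi)\le\dot\ell(h)[g]-\mu_n\psi(g)/(2M)+O_P(\gamma).\tag{A.9}$$
Condition A.2(ii), (A.5) and (A.7) give
$$\dot\ell(h)[g]=\Big\{\beta(g)+\frac{Q(\xi,g)}n+\hat Q(\xi'',g)\Big\}+\Big\{\mathrm{Rem}(g)-\frac1n\sum H_i(\xi_i,g)\Big\}+\mu(Tg),$$
where $|\mathrm{Rem}(g)|\le Mn^{-1}\sum[\xi'^2,g]_{W_i}$.

Let $\theta=a\gamma$ for a constant $a\ge1$, and suppose $\mu_n\psi(g)\le\theta$. We bound the three terms in turn. The $O_P$ and $o_P$ factors below depend on neither $g$ nor $a$.

By (A.6), the first term is $O_P(n^{-1/2})\|g\|_{\mu_n}$. By Lemma A.1 and $\delta\to0$, it is at most $O_P(\gamma^{1/2})\theta^{1/2}+o_P(1)\theta$.

The second term is at most $Mn^{-1}\sum\nu_i(v_i|g|)$, where $v_i=\xi'^2+\nu_i\xi'^2+2\|\xi_i\|_\infty$. For large $n$ we have $v_i\le3\epsilon$, and Step 1 gives $n^{-1}\sum\nu_iv_i^2=O_P(\gamma)$. Splitting $g$ as in Lemma A.1 bounds this term by $O_P(\gamma^{1/2})\theta^{1/2}+3M\epsilon\theta$.

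For the third term, Lemma A.3(i), (A.2) and (A.8) give the bound $O_P(\gamma^{1/2})\theta^{1/2}+74\{\epsilon+o_P(1)\}\theta$ with high probability.

Consequently, on $\{g\in\mathbb G:\mu_n\psi(g)=\theta\}$ the right side of (A.9) is at most
$$\theta\{-1/(4M)+o_P(1)+a^{-1/2}O_P(1)\}.$$
By taking $a$ large, we make this negative with probability arbitrarily near one for large $n$. When $\mu_n$ is regular, $\{g\in\mathbb G:\mu_n\psi(g)\le\theta\}$ is a compact convex neighborhood of zero, and $\ell$ is strictly concave on $\mathbb G$. So $\hat\eta$ exists uniquely, and $\hat g$ lies in this neighborhood. ∎

**Proof of Theorem 2.1.** Apply Theorem A.2 with $h_0=\eta^*$ and $g_0=g^*$. Since $\gamma\lesssim\rho^2+N/n$, (2.2) follows.

Lemma A.1 gives $\|\hat g\|_q=O_P(\gamma^{1/2}+A^{2-2/q}\gamma)$. Now $A/n\lesssim n^{-1/2}$, and for $r<3$,
$$A\delta^{r-2}N/n\le(N\delta^{r-1})^{1/2}(N/n)^{1/2}\lesssim(N/n)^{1/2}.$$
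This proves (2.3).

The assertions on $\bar\eta$ are in Theorem A.1. If $A\rho=O(1)$, that theorem shows that $\bar\eta$ is uniformly bounded. Theorem A.2 with $h_0=g_0=\bar\eta$ then gives the last assertion. ∎

### Stable Spaces

Uniform bounds through Lebesgue constants are familiar from Stone (1990), Huang (2003), and Chen and Christensen (2015). Because of (2.2), a crude uniform bound is enough for the exact $L_2$ rate.

**Proof of Theorem 2.3.** The hypotheses give $\delta\lesssim A^{-c}$, and hence (2.1). Evaluate $Q$ and $\hat Q$ at $\eta^*$. For a linear functional $F$ on $\mathbb G$, put $\|F\|_*=\sup_\phi|F(\phi)|/\|\phi\|_1$. By Lemma A.3(ii), with high probability,
$$n^{-1}\sum[f,\phi]_{W_i}\le4\|f\|_\infty\|\phi\|_1\quad\text{for all bounded }f\text{ and }\phi\in\mathbb G.\tag{A.10}$$

Define an operator $D$ on $\mathbb G$ by $Q(Dg,\cdot)=(Q-\hat Q)(g,\cdot)$. By (A.10), its operator norm for $\|\cdot\|_\infty$ is at most $1+4MB$. By (T2), its operator norm for $Q$ is at most $\delta^{1/4}$, except with probability at most $2N\exp(-c'\delta^{-1/2})\to0$. Thus
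$$\|D^jg\|_\infty\le\min\{(1+4MB)^j,\ CA\delta^{j/4}\}\,\|g\|_\infty .$$
Sum the Neumann series of $(I-D)^{-1}$, using the second bound for $j\ge j_0=\lceil4/c\rceil$. We find that the solution $g\in\mathbb G$ of $\hat Q(g,\cdot)=F$ satisfies
$$\|g\|_\infty\le B'\|F\|_*,\qquad B'=C(1+B)^{j_0+1}.$$
Like $B$, the constant $B'$ grows more slowly than any power of $A$.

Fix $0<\epsilon<c/4$. The score is $\dot\ell(\eta^*)[\phi]=\mu(Z\phi)$, where $Z(u)=\dot\ell(\eta^*)[K_u]$. For fixed $j$, (T1) and Condition A.3 give $E|Z(u)|^j\lesssim\delta^{j/2}$. Since $\|\phi\|_\infty\le A^2\|\phi\|_1$, Hölder's inequality with $j\ge4/\epsilon$ yields
$$\|\dot\ell(\eta^*)\|_*\le A^{2/j}\|Z\|_j=O_P(A^{\epsilon/2}\delta^{1/2}).$$

Define a continuous map $\Phi:\mathbb G\to\mathbb G$ by
$$\hat Q(\Phi(g),\phi)=\dot\ell(g^*+g)[\phi]+\hat Q(g,\phi).$$
Let $R=A^\epsilon(\delta^{1/2}+\rho)$, so that $B'R\to0$. Expand the score about $\eta^*$, using Condition A.2(ii) and (A.10). Uniformly over $\|g\|_\infty\le R$,
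$$\|\Phi(g)\|_\infty\lesssim B'\{\|\dot\ell(\eta^*)\|_*+\rho+R^2\}=o_P(R).$$
With high probability, Brouwer's theorem provides a fixed point $g$ in this ball. The score at $g^*+g$ vanishes on $\mathbb G$, so $\hat\eta=g^*+g$.

This proves the uniform bound. In particular, $\|\hat\eta-\eta^*\|_\infty\le1$ with high probability, and on that event (2.2) is (1.1). ∎

## Appendix B. Proof of Theorem 3.1: counting process regression

In Theorem 3.1 and Remark 3.1, $l(h,w)$ is a linear functional of $h$ minus $\nu_wb(h)$, with $b=\exp$ in the theorem. For $|z|\le K$, consider $b(z+y)-b(z)-b'(z)y$. It is at least $cy^2$ for $|y|\le1$, and so, by convexity, at least $c|y|$ for $|y|>1$. It is at most $Cy^2e^{C|y|}$ for all $y$. This gives Condition A.2(i) in the plain case.

Taylor's theorem gives part (ii), with $H_w(f,g)=\nu_w\{b''(h)fg\}$. The weight in $Q$ is $b''(\eta^*)$ times the density of $\mu$, which proves the assertion on Condition D.1.

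In Remark 3.1, take $\sigma_Wg=(|Y|+C)g(X)$. Condition A.3 follows by conditioning on $X$.

For the counting process, take $\sigma_Wg=\int g(t,X(t))N(dt)+e^K\nu_Wg$. Jensen's inequality handles the second term. For the first, let $0\le g\le1$, $Z_t=\int_0^tg\,dN$ and $F(z)=e^z-1-z$. For $z\ge0$,
$$F(z+g)-F(z)=(F(z)+z)(e^g-1)+F(g)\le4F(z)+2g^2,$$
because $e^g-1\le2g$, $F(g)\le g^2$ and $z^2\le2F(z)$.

Stop the process at its $i$th jump. Since the intensity is at most $CY(t)$, compensation gives
$$EF(Z_t)\le C\int_0^tEF(Z_s)\,ds+C\|g\|^2$$
for the stopped process. Gronwall's inequality and the limit $i\to\infty$ yield $EF(Z_1)\lesssim\|g\|^2$. Finally, $z^j\le4j^jF(z)$ for $z\ge0$ and $j\ge2$. Rescaling $g$ gives Condition A.3 with $r=\infty$. ∎

## Appendix C. Proof of Theorem 4.1: conditional density estimation

This is the normalized case. Fix $w=(x,y)$ and write $\nu=\nu_w$. Let $P_h$ have density $e^h/\nu e^h$ relative to $\nu$. If $\|h\|_\infty\le K$, this density lies in $[e^{-2K},e^{2K}]$.

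We have $\dot l(h,w)[g]=g(x,y)-P_hg$. With $F$ as in Appendix B and $a=\log P_he^g$, the middle term in Condition A.2(i) is
$$a-P_hg=P_hF(g-a)\le P_hF(g).$$
Now $\psi(z)/6\le F(z)\le z^2e^{|z|}$, and Jensen's inequality gives $\nu\psi(g^\circ)\le4\nu\psi(g-a)$. Part (i) follows.

For part (ii), let $H_w$ be the covariance under $P_h$. With $P=P_{h+\alpha f}$, the second derivative of $P_{h+\alpha f}g$ in $\alpha$ is $P\{(f-Pf)^2(g-Pg)\}$. This is $O([f^2,g]_w)$ for $\|f\|_\infty\le1$ and $0\le\alpha\le1$.

For Condition A.3, take $\sigma_wg=g(x,y)+e^{2K}\nu g$. The moment bound holds because the distribution of $W$ is at most $C\mu$. Condition D.1 holds with weight $e^{\varphi^*}$ times the density of $X$.

Finally, put $f=\hat\eta-\eta^*$. Then
$$P_{\eta^*}f\le c(x;\hat\eta)-c(x;\eta^*)\le P_{\eta^*}(e^f-1),$$
so $\|\hat\varphi-\varphi^*\|^2\lesssim\mu(f^2e^{2|f|})$. Under the hypotheses of Theorem 2.3, $\|f\|_\infty=o_P(1)$, and the result follows.

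Under the alternative hypotheses, $A^2\gamma=O(1)$. By Theorem A.2 and Lemma A.1, $f-\xi$ has supremum norm $O_P(1)$ and squared $L_2$ norm $O_P(\gamma)$. Hence
$$\mu(f^2e^{2|f|})\le O_P(1)\{\gamma+\mu(\xi^2e^{2|\xi|})\}=O_P(N/n+\rho^2).\qquad∎$$

## Appendix D. Stability of functional ANOVA spaces

Write $\mathbb G^+=\sum_{s\in\mathcal S}\bigotimes_{l\in s}\mathbb G_l$, where each $\mathbb G_l$ contains the constants. In the plain case, $\mathbb G=\mathbb G^+$. In the normalized case, $u=(x,y)$, the collection $\mathcal S$ involves some coordinate of $y$, and $\mathbb G=\{g\in\mathbb G^+:\int g\,dy=0\}$.

**Condition D.1.** There is a positive function $\omega$ on $[0,1]^L$, Hölder continuous with some exponent $\beta\in(0,1]$, such that $Q(f,g)=\int\omega(f-\bar f)g\,du$. Here $\bar f=0$ in the plain case, and $\bar f=\int\omega f\,dy/\int\omega\,dy$ in the normalized case.

The following proof freezes the weight under a reproducing kernel. The one-variable idea goes back to Bernstein and Korous in the theory of orthogonal polynomials; see Szegő (1975).

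**Lemma D.1.** *Suppose Condition* D.1 *holds. Let $K_l$ be the reproducing kernel of $\mathbb G_l$ for Lebesgue measure. Suppose that for some $\lambda=\lambda_n\ge1$ and all $l$, $z$ and $z'$,*
$$\int|K_l(z,z')|\,dz'\le\lambda,\qquad|K_l(z,z')|\le\lambda/|z-z'| .$$
*Then $B\lesssim\lambda^{L^2(1+1/\beta)}$.*

**Proof.** Let $g$ be as in the definition of $B$. In the normalized case, $Q(g,\phi)$ is unchanged when $\phi$ is centered in $y$. So in both cases $|Q(g,\phi)|\lesssim\int|\phi|$ for all $\phi\in\mathbb G^+$. In the rest of the proof, norms refer to Lebesgue measure.

For $t\subset\{1,\dots,L\}$ and $v\in[0,1]^t$, let $g_v$ be the function of the remaining variables obtained by fixing those in $t$ at $v$. Put $D_t=\sup_v\|g_v\|$. These numbers are finite and increase with $t$, and the largest is $\|g\|_\infty$. Taking $\phi=g$ gives $D_\emptyset\lesssim1$. For nonempty $t$, put $D_t^-=\max_{l\in t}D_{t\setminus\{l\}}$. It suffices to prove
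$$D_t\lesssim\lambda^{L(1+1/\beta)}(1+D_t^-).\tag{D.1}$$

Let $E_l$ denote integration over the $l$th variable. Fix $z\in[0,1]^t$, and let $a$ be the section at $z$ of $\prod_{l\in t}(I-E_l)g$. Expanding the product shows that $\|g_z-a\|\le2^LD_t^-$.

Put $K(v)=\prod_{l\in t}K_l(z_l,v_l)$, and define $\phi$ by $\phi_v=K(v)a$. The operator $\prod_{l\in t}(I-E_l)$ annihilates the summands of $\mathbb G^+$ with $s\not\supset t$. Hence $\phi\in\mathbb G^+$, and $|Q(g,\phi)|\lesssim\lambda^L\|a\|$.

We next define bilinear forms $Q_v$ on sections. In the normalized case, if $t$ contains no coordinate of $y$, let $Q_v$ be the form of Condition D.1 with weight $\omega_v$. In that situation $\int a\,dy=0$. In all other cases, let $Q_v(f_1,f_2)=\int\omega_vf_1f_2$. The forms $Q_v$ are uniformly bounded on $L_2$ and $\beta$-Hölder in $v$, and $Q_z(a,a)\ge c\|a\|^2$.

The quantity $Q(g,\phi)$ equals $\int K(v)Q_v(g_v,a)\,dv$, except in the normalized case when $t$ contains a coordinate of $y$. The two then differ by $\int\omega\bar g\phi$. This is $O(\lambda^LD_t^-\|a\|)$, because $\bar g^2\lesssim\int g^2dy$.

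The reproducing property gives $\int K(v)g_v\,dv=g_z$. Replacing $Q_v$ by $Q_z$, we therefore obtain
$$|Q_z(g_z,a)|\lesssim\|a\|\Big\{\lambda^L(1+D_t^-)+\int|K(v)|\,|v-z|^\beta\|g_v\|\,dv\Big\}.$$
The part of the integral where all $|v_l-z_l|\le\epsilon$ is $O(\lambda^L\epsilon^\beta D_t)$. Where $|v_l-z_l|>\epsilon$, use $|K_l|\le\lambda/\epsilon$ and $\int\|g_v\|\,dv_l\le D_t^-$. These regions contribute $O(\lambda^LD_t^-/\epsilon)$.

On the other hand, $Q_z(g_z,a)\ge c\|a\|^2-CD_t^-\|a\|$. Taking the supremum over $z$, we get, for $0<\epsilon\le1$,
$$D_t\le C\lambda^L(1+D_t^-/\epsilon+\epsilon^\beta D_t).$$
The choice $\epsilon=(2C\lambda^L)^{-1/\beta}$ proves (D.1). ∎

**Proof of Corollary 2.1.** For splines, the exponential decay of the inverse Gram matrix (Demko (1977)) gives $|K_l(z,z')|\le CJe^{-cJ|z-z'|}$. The Dirichlet kernel satisfies $|K_l(z,z')|\le C\min(J,1/|z-z'|)$. In either case Lemma D.1 applies with $\lambda\lesssim\log J$.

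The bound $K_l(z,z)\lesssim J$ and the orthogonality of the Lebesgue ANOVA decomposition give $A^2\lesssim J^d$. Also $J\lesssim N\le A^2$. A $p$-smooth function is approximated uniformly to order $J^{-p}$ by the relevant tensor product space; see Schumaker (1981, Chapters 12 and 13) for splines, and Jackson's theorem for the periodic case. Centering at most doubles the error, so $\rho\lesssim J^{-p}$. All the hypotheses of Theorem 2.3 hold. ∎

## Appendix E. Lower bounds

**Proof of Theorem 2.2.** For each $n$ we choose a space according to the largest of the four terms of $R_{n,q}$. By passing to subsequences, we may suppose that the same term is always largest.

Put $\eta_0=\log3$ and $\bar n=n/A^2$. Each space consists of step functions on at most $2N$ intervals, all of length at least $A^{-2}$. Thus $\|g\|_\infty\le A\|g\|$, and $\hat\eta$ exists with high probability by Theorem 2.1.

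For one of these intervals $I$, let $n(I)$ be its number of observations and $\Delta(I)$ its proportion of successes minus $3/4$. Let $e(I)$ be its sum of residuals, that is, of responses minus fitted probabilities. Then $|e(I)|\le n(I)$, and the fitted probability on $I$ is
$$3/4+\Delta(I)-e(I)/n(I).\tag{E.1}$$
Since $\bar n/\log N\to\infty$, Chernoff's bound shows that with high probability every count is within a factor two of its mean. Hoeffding's inequality gives $\max_I|\Delta(I)|=o_P(1)$.

*First term.* Use all step functions on $N$ equal intervals. Then $\|\hat\eta-\eta\|_1\ge4N^{-1}\sum|\Delta(I)|$. Given the covariates, the $\Delta(I)$ are independent, with second moments of order $N/n$ and fourth moments $O((N/n)^2)$. Hölder's inequality gives $E|\Delta(I)|\ge c(N/n)^{1/2}$, and Chebyshev's inequality finishes the argument.

*Second term.* Use the span of the function equal to $\eta_0$ on $[0,1/2]$ and $\eta_0+\rho$ elsewhere. Every member is at $L_1$ distance at least $\rho/4$ from $\eta$.

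*Third term.* Now $A\rho\ge1$. Let $I_0$ have length $A^{-2}$, and divide the rest equally into $I_1$ and $I_*$. Put $T=\epsilon A^2\rho\to\infty$, where $\epsilon$ is a small constant. Let $\mathbb G$ consist of the functions with values
$$\alpha_*\text{ on }I_*,\qquad\alpha\text{ on }I_1,\qquad\alpha_*+T(\alpha-\alpha_*-\rho\alpha_*/\eta_0)\text{ on }I_0 .$$
The choice $\alpha_*=\eta_0$, $\alpha=\eta_0+\rho$ is within $\rho$ of $\eta$.

The likelihood equations bound $|e(I_1)|$ and $|e(I_*)|$ by $2T|e(I_0)|\le4\epsilon n\rho$. Also $n^{-1/2}=o(\rho)$. For small $\epsilon$, (E.1) shows that $\hat\alpha$ and $\hat\alpha_*$ are within $\rho/8$ of $\eta_0$ with high probability. Then $|\hat\eta-\eta_0|\ge T\rho/2-\rho/8$ on $I_0$. Hence $\|\hat\eta-\eta\|_q\ge cA^{2-2/q}\rho^2$.

*Fourth term.* We use the incidental parameter effect of Neyman and Scott (1948). Comparison with the first term gives $N\ge\bar n^3$. Put $m=N-2$ and $T=\epsilon m/\bar n\to\infty$, where $\epsilon\le1/1024$.

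Take disjoint intervals $I_0$ and $I_j^\pm$, $1\le j\le m$, each of length $A^{-2}$. The remaining interval $I_*$ has length at least $1/2$. Let $\mathbb G$ consist of the functions with values
$$\alpha_*\text{ on }I_*,\qquad\alpha\pm\beta_j\text{ on }I_j^\pm,\qquad\alpha_*+T(\alpha-\alpha_*)\text{ on }I_0 .$$
This space has dimension $N$ and contains $\eta$. The likelihood equations are
$$e(I_j^+)=e(I_j^-)=:e_j,\qquad2\sum e_j=-Te(I_0),\qquad e(I_*)=(T-1)e(I_0).$$
Thus $|\sum e_j|\le\epsilon m$ and $|e(I_*)|\le2\epsilon m$. Since $m/n\le1/\bar n$ and $n^{-1/2}=o(1/\bar n)$, (E.1) gives
$$|\hat\alpha_*-\eta_0|\le C\epsilon/\bar n\tag{E.2}$$
with high probability, where $C$ is absolute.

Write $n_j^\pm=n(I_j^\pm)$, $\Delta_j^\pm=\Delta(I_j^\pm)$ and $x_j^\pm=\Delta_j^\pm-e_j/n_j^\pm$. For every $j$,
$$2\hat\alpha=\operatorname{logit}(3/4+x_j^+)+\operatorname{logit}(3/4+x_j^-).\tag{E.3}$$
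The right side decreases in $e_j$. Some $e_j$ is at most $1$, and some $e_j$ is at least $-1$, so $\hat\alpha=\eta_0+o_P(1)$. Because $e_j$ moves $x_j^+$ and $x_j^-$ in the same direction and by comparable amounts, (E.3) then forces $\max|x_j^\pm|=o_P(1)$.

For small $x$, Taylor's theorem gives $\operatorname{logit}(3/4+x)\ge\eta_0+\frac{16}3(x+x^2)$. Multiply (E.3) by $w_j=n_j^+n_j^-/(n_j^++n_j^-)\in[\bar n/4,\bar n]$ and sum over $j$. We obtain
$$\tfrac38(\hat\alpha-\eta_0)\sum w_j\ge\sum w_j(\Delta_j^++\Delta_j^-)-\sum e_j+\sum w_j\{(x_j^+)^2+(x_j^-)^2\}.$$
Given the covariates, the first sum on the right is centered with variance at most $m\bar n$. It is therefore $o_P(m)$.

For the last sum, put
$$\zeta_j=n_j^+\Delta_j^+-n_j^-\Delta_j^-=n_j^+x_j^+-n_j^-x_j^- .$$
Then $(x_j^+)^2+(x_j^-)^2\ge\zeta_j^2/(8\bar n^2)$. Given the covariates, the $\zeta_j$ are independent, with $E\zeta_j^2\ge3\bar n/16$ and $E\zeta_j^4\lesssim\bar n^2$. So with high probability $\sum\zeta_j^2\ge m\bar n/8$, and the last sum is at least $m/256$.

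The right side is thus at least $m/512$, and $\hat\alpha-\eta_0\ge1/(192\bar n)$. For small $\epsilon$, (E.2) now gives $\hat\eta-\eta_0\ge cT/\bar n$ on $I_0$. Therefore $\|\hat\eta-\eta\|_q\ge cA^{-2/q}N/\bar n^2$, which is a multiple of the fourth term. ∎

**Proof of Remark 2.1.** Use the logistic log-likelihood, a uniform covariate, and step functions on $N$ equal intervals, so that $A^2=N$. If $N=\lceil2n/\log n\rceil$, some interval is empty with high probability, and there is no unique maximizer. This deals with $r=\infty$.

For finite $r$, (2.1) reads $N=o(n^{1-1/r})$. Let $N=\lfloor n^\alpha\rfloor$ with $1-1/r<\alpha<1$, and choose $r'>r$ with $r'(1-\alpha)<1$. Let $Y=1/2+V$, where $V$ is symmetric and independent of $X$, with $P(|V|>z)=z^{-r'}$ for $z\ge1$. Conditions A.1–A.3 hold with $\eta^*=0$.

With high probability, all counts are at most $2n/N$ and some $|V_i|$ exceeds $2n/N$. By symmetry, with conditional probability at least $1/2$, the sum of the other errors in that interval does not have the opposite sign. The mean response there is then outside $[0,1]$, and no maximizer exists. ∎

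## References

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19**, 1347-1369.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series. *J. Econometrics* **186**, 345-366.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves. *Bernoulli* **4**, 329-375.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57**, 137-224.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2025). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

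Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* **188**, 447-465.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proc. 47th ACM Symposium on Theory of Computing*, 183-192.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14**, 616-619.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Huang, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. *Statist. Sinica* **11**, 173-197.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31**, 1600-1635.

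Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. *Ann. Statist.* **49**, 3383-3407.

Kosov, E. and Tikhonov, S. (2024). Sampling discretization in Orlicz spaces. arXiv:2406.03444.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1-32.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. *Ann. Statist.* **12**, 1298-1309.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

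Stone, C. J. (1990). Large-sample inference for log-spline models. *Ann. Statist.* **18**, 717-741.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22**, 118-171.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society, Providence.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* **108**, 363-369.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.
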